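# Undecidability of heralded exact one-way key distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

A bipartite state has positive heralded exact one-way distillable key if finitely many copies of it yield a perfect secret bit, with nonzero probability, under local operations and one-way classical communication. We prove that this property is undecidable for finite-dimensional states whose entries have rational real and imaginary parts, the dimensions being part of the input. It remains undecidable under the promise that the state either yields no perfect key or yields perfect ebits at a rate of at least $(1-\delta)\log_2 d_A$, for any fixed $\delta\in(0,1)$. Consequently, no algorithmically checkable family of no-go criteria covers all states with zero exact key. The same construction shows that positivity of the zero-error private and quantum capacities is undecidable, even for degradable channels.

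## 1 Introduction

Quantum key distribution turns shared entanglement into a secret key. A basic task of the theory is to say which states can be used for this purpose [1, 2]. The answer depends on the communication available and on the error tolerated.

Singh and Wilde [3] studied a strict version of the task. Only Alice communicates, and she may announce failure, but an announced success must leave a perfect key. They proved that every *super two-extendible* state is useless in this setting. Their class has a semidefinite description and contains all full-rank states and all erased states. It is natural to look for a larger class that contains every useless state.

We show that no effective description of such a class exists. From a computer program we construct a state that has no exact key if the program rejects, and nearly maximal exact distillable entanglement if it accepts.

Several earlier results bear on this. Zero-error capacities can be superactivated [4–6], and Shirokov showed that perfect quantum transmission may need arbitrarily many channel uses [7]. Leung and Yu separated the zero-error private and quantum capacities [8]. Bhattacharyya, Mehta, and Zhao proved uncomputability of a one-shot zero-error capacity assisted by maximal entanglement and projective measurements [9]. Xiao proved that the ordinary quantum capacity is uncomputable, even on positive definite Choi matrices [10]. Those channels have no exact key by [3], so that theorem does not decide the present question. Our proof uses neither undecidability result.

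The main tool is partial transposition. Duan [4] and Cubitt, Chen, and Harrow [5] used a single partial transposition to rule out zero-error codes on all tensor powers at once. We iterate that argument and show that the iteration can run an arbitrary program. We also borrow the use of orthogonal complements as activators from [4–6], and the operator-system language from [11].

## 2 One-way secret-key distillation

A private state with $\log_2 k$ key bits has the form [1]
$$
\gamma^k=\frac1k\sum_{i,j=0}^{k-1}|ii\rangle\langle jj|\otimes U_i\omega U_j^\dagger ,
$$
where $\omega$ is a state of the shield systems and each $U_i$ is unitary.

**Definition 1** ([3]). Let $K_D^{(1),\to}(\rho)$ be the supremum of $p\log_2k$ over one-way LOCC protocols that, with probability $p$, raise a success flag held by Alice and output a private state $\gamma^k$. The heralded exact one-way distillable key is
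$$
K_D^\to(\rho)=\liminf_{n\to\infty}\frac1nK_D^{(1),\to}(\rho^{\otimes n}).
$$
Requiring a maximally entangled output defines $E_D^\to(\rho)\le K_D^\to(\rho)$.

**Lemma 1.** *$K_D^\to(\rho)>0$ if and only if, for some $n$ and a purification $\psi_{ABE}$ of $\rho^{\otimes n}$, there are $P,Q\ge0$ on Alice's system with*
$$
\operatorname{Tr}_{AE}[P\psi]\perp\operatorname{Tr}_{AE}[Q\psi],\qquad
\operatorname{Tr}_{AB}[P\psi]=\operatorname{Tr}_{AB}[Q\psi]\neq0 .
$$

*Proof.* See Appendix A. ∎

We call a matrix *rational* if its entries lie in $\mathbb Q(i)$. An *operator system* is a subspace $S\subseteq M_d$ that contains $I$ and is closed under adjoints. It is rational if it has a rational basis.

Given a rational operator system, choose a rational Hermitian basis $X_1,\dots,X_\nu$ with $\|X_j\|\le1/2$. The operators $(I\pm X_j)/2\nu$ form a measurement $\{E_e\}$ that spans $S$. Write $E_e=C_e^\dagger C_e$ with $C_e$ rational and rectangular. This is possible by Gaussian elimination and the four-square theorem. Set
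$$
\mathcal N_S(\cdot)=\sum_eC_e(\cdot)C_e^\dagger\otimes|e\rangle\langle e| ,
$$
and let $\rho_S$ be the Choi state. The environment receives only $e$, so the channel is degradable.

After transposing $P$ and $Q$, the conditions of Lemma 1 for $\rho_S$ read
$$
P\ne0,\qquad PXQ=0,\qquad \operatorname{Tr}[PX]=\operatorname{Tr}[QX]\qquad\text{for all }X\in S^{\otimes n}. \tag{1}
$$
These are also the conditions for sending a perfectly private bit through $\mathcal N_S^{\otimes n}$ with zero error. By the Knill–Laflamme theorem [12], an isometry $V$ is a perfect quantum code exactly when $V^\dagger S^{\otimes n}V=\mathbb CI$.

## 3 Iterated partial transposition

Identify a matrix $X$ with the vector $|X\rangle=(X\otimes I)\sum_i|i\rangle|i\rangle$. Let $\Gamma$ denote transposition of the second factor.

**Definition 2.** For subspaces $S,S'$, write $S\Rightarrow S'$ if some Hermitian $\Omega$ satisfies
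$$
\operatorname{supp}\Omega\subseteq S,\qquad\Omega^\Gamma\ge0,\qquad S'\subseteq\operatorname{supp}\Omega^\Gamma .
$$
An operator system $S$ *has depth $t$*, for an even $t\ge2$, if there are subspaces $S=S_0\Rightarrow S_1\Rightarrow\dots\Rightarrow S_{t-1}$ and a Hermitian $\Omega$ supported on $S_{t-1}$ such that
$$
\Omega^\Gamma\ge0,\qquad |I\rangle\in\operatorname{supp}\Omega^\Gamma\subseteq S .
$$

The operator $\Omega$ need not be positive, and the spaces $S_j$ need not increase. A system can have many depths, or none.

By adding witnesses, we see that there is a largest $S'$ with $S\Rightarrow S'$. By tensoring witnesses, we see that a tensor product of systems of depth $t$ has depth $t$.

**Proposition 1.** *If $S$ has some depth, then (1) has no solution for any $n$.*

*Proof.* Tensor powers have the same depth, so take $n=1$. Suppose $P,Q$ solve (1). Both $Y=P\otimes Q^T$ and $Y^\Gamma=P\otimes Q$ are positive semidefinite, and $Y$ annihilates $S_0$.

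If $\Omega$ witnesses $S_0\Rightarrow S_1$, then $\operatorname{Tr}[Y^\Gamma\Omega^\Gamma]=\operatorname{Tr}[Y\Omega]=0$. Hence $Y^\Gamma$ annihilates $S_1$. Continuing in this way, $P\otimes Q$ annihilates $S_{t-1}$.

For the final witness, write $\Omega^\Gamma=\sum_j|X_j\rangle\langle X_j|$ with $X_j\in S$. Then $\Omega=\sum_j(X_j\otimes X_j^\dagger)\mathbb F$, where $\mathbb F$ is the swap. Therefore
$$
0=\operatorname{Tr}[(P\otimes Q)\Omega\mathbb F]=\sum_j\operatorname{Tr}[PX_j]\operatorname{Tr}[QX_j^\dagger]=\sum_j|\operatorname{Tr}[PX_j]|^2 .
$$
The span of the $X_j$ contains $I$, so $P=0$, a contradiction. ∎

## 4 Limitations on no-go theorems

We consider two-counter machines started with empty counters. Such a machine may accept, reject, or run forever. The sets of accepting and rejecting machines are effectively inseparable [13, 14]. In particular, no decidable set contains the first and avoids the second, and every recursively enumerable set that does so is many-one complete.

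**Proposition 2.** *There is an algorithm that maps a machine $M$ to a rational operator system $S_M$ with the following properties.*

*(a) If $M$ accepts, then $V^\dagger S_M^{\otimes n}V=\mathbb CI_2$ for some $n$ and some isometry $V$ defined on a qubit.*

*(b) If $M$ rejects, then $S_M$ has some depth.*

*Proof.* See Appendices B–F. ∎

The system $S_M$ is a tensor product of a *token*, several *converters*, and a *lock*. The token stores the initial configuration of $M$. Under $\Rightarrow$ it runs the machine forward, while the other factors regenerate themselves. Rejection then supplies the final witness.

If the machine accepts, Alice uses the converters to retrace its run backward. This erases the stored configuration, and the lock turns the erased token into a perfect qubit.

**Theorem 1.** *Fix a rational $\delta\in(0,1)$. There is an algorithm that maps a machine $M$ to a degradable channel with a rational Choi state $\rho_M$ and input dimension $d_A$, depending on $M$, such that:*

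1. *If $M$ rejects, then $K_D^\to(\rho_M)=0$ and the channel has zero zero-error private capacity.*
2. *If $M$ accepts, then $E_D^\to(\rho_M)$ and the zero-error quantum capacity are both at least $(1-\delta)\log_2d_A$.*

*Consequently, deciding whether $K_D^\to(\rho)>0$ for a rational state is many-one equivalent to the halting problem. Positivity of $E_D^\to$, and of the zero-error private and quantum capacities, is also undecidable.*

*Proof.* Let $\mathfrak{sl}_2$ be the space of traceless $2\times2$ matrices, and put
$$
R=\mathbb CI+\mathfrak{sl}_2\otimes M_{2^\ell},\qquad S=S_M\otimes R .
$$
Choose $\ell\ge2$ so that $\ell-1\ge(1-\delta)\log_2d_A$, and use $\mathcal N_S$ and $\rho_S$.

The projection onto $\mathfrak{sl}_2\otimes M_{2^\ell}$ has a positive definite partial transpose. So $R$ implies the full space under $\Rightarrow$, and the full space implies itself. Taking the final $\Omega^\Gamma$ to be the projection onto $R$ shows that $R$ has every even depth. Propositions 1 and 2(b) now give the first claim.

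Suppose $M$ accepts. Then finitely many uses of the channel carry a perfect qubit. Compress that qubit, together with the qubit factor of a fresh copy of $R$, onto any Bell vector. This sends $\mathbb CI_2\otimes R$ to $\mathbb CI_{2^\ell}$. Each further use therefore adds $\ell-1$ perfect qubits, with unused factors compressed onto basis vectors.

For the state, Alice obtains the first ebit by applying the Kraus operator $V^T$ to a block of copies, which succeeds with positive probability. Spending $o(n)$ copies makes that probability tend to one. She performs all later compressions by measuring in the Bell and standard bases, and every outcome works. This proves the second claim.

For each $n$, the condition of Lemma 1 is decidable by real quantifier elimination [15]. Hence $K_D^\to>0$ is a recursively enumerable property. Inseparability gives the remaining statements. ∎

**Corollary 1.** *Every recursively enumerable set of rational states with $K_D^\to=0$ omits some rational state with $K_D^\to=0$. Moreover, no computable function of a rational state bounds the number of copies needed for its first perfect key bit, when one exists.*

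*Proof.* A complete enumeration, or such a bound, would make $K_D^\to>0$ decidable. ∎

This applies to the super two-extendible states and to every computable hierarchy of semidefinite tests.

### 4.1 Approximate versus exact distillation

The approximate key of these states is easy to estimate. The state $\rho_S$ is a mixture of pure states whose label is held by Bob, and each of them has squared Schmidt coefficients at most $3/d_A$. Its coherent information is therefore at least $\log_2d_A-\log_23$.

By the hashing inequality [2], the approximate one-way key of $\rho_M$ is within two bits of $\log_2d_A$ for every machine. It is thus undecidable whether the extreme gap between exact and approximate key found in [3] occurs for a given state.

## 5 Conclusion

The rational states with no heralded exact one-way key do not form a recursively enumerable set. No-go theorems for this task can be extended, as Proposition 1 illustrates, but no effective family of them is complete.

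Our dimensions grow with the machine, and we have not treated any fixed small dimension. The proof also leaves open the corresponding questions for two-way exact distillation and for positivity of the zero-error classical capacity.

## Appendix A: Proof of Lemma 1

Suppose a protocol outputs $\gamma^k$ with $k\ge2$ and nonzero probability. Write its successful Kraus operators as $A_i\otimes B_{ij}$, where $\{B_{ij}\}_j$ is a channel for each $i$. Every vector $(A_i\otimes B_{ij})|\psi\rangle$ is supported on $\operatorname{supp}\gamma^k$, so it has the form $\sum_l|ll\rangle U_l|\chi\rangle$.

Fix an $i$ of nonzero probability and set $P=A_i^\dagger|0\rangle\langle0|A_i$ and $Q=A_i^\dagger|1\rangle\langle1|A_i$, with the projections acting on Alice's key. Eve's two conditional operators are equal and nonzero. Bob distinguishes his two perfectly, so they are orthogonal.

Conversely, rescale so that $P+Q\le I$. Alice applies $|0\rangle\otimes\sqrt P+|1\rangle\otimes\sqrt Q$, and Bob coherently distinguishes his two supports. The result is $\sum_{l=0}^1|ll\rangle|\chi_l\rangle$, where the $\chi_l$ have equal marginals on $E$. By Uhlmann's theorem this purifies a private state. Repeating on independent blocks, and keeping a fixed linear number of successes, gives a positive rate. ∎

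## Appendix B: Prescribing the partial transpose

A *label* is a pair $(s,z)\in\mathbb F_2^N\times\mathbb F_2^N$, and $s$ is its *sector*. Let $\sigma_{s,z}=X^sZ^z$ be the corresponding Pauli matrix. Identify a real function $\omega$ on labels with the operator $\sum\omega(s,z)|\sigma_{s,z}\rangle\langle\sigma_{s,z}|$, and expand
$$
\omega(s,z)=\sum_tm(s,t)\,\zeta_{st},\qquad\zeta_{st}=(-1)^{z\cdot(s+t)} .
$$
The operator equals
$$
2^N\sum_{s,t,i}m(s,t)\,|i+s,\,i\rangle\langle i+t,\,i+s+t| .
$$
Hence **$\Gamma$ acts by transposing the matrix $m$**. It fixes constant functions and commutes with translations of the labels.

**Lemma 2.** *Let $I_0,I_1$ be disjoint finite sets, and let $\mathcal R\subseteq\mathbb R^{I_0}\oplus\mathbb R^{I_1}$ be defined by rational equations. One can compute $N$ and, for each $c\in\{0,1\}$, pairwise disjoint sets of labels $B_c$, $J_c$, and $\Lambda_p\ne\emptyset$ for $p\in I_c$, with these properties.*

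*(i) For each $(\xi_0,\xi_1)\in\mathcal R$ there is an $\omega$ such that, for both values of $c$, the function $\Gamma^c\omega$ equals $\xi_c(p)$ on $\Lambda_p$, is positive on $B_c$, and vanishes elsewhere.*

*(ii) The same holds, with $J_c$ in place of $B_c$, for each $(\xi_0',\xi_1')$ that satisfies $\xi_0\cdot\xi'_0=\xi_1\cdot\xi'_1$ for all $(\xi_0,\xi_1)\in\mathcal R$.*

*Proof.* **The graph.** By introducing variables for partial sums, we find a system of equations of the form $t_1+t_2=t_3+t_4$, with distinguished variables $t_o$ and $t_p$, such that $(t_p-t_o)_p$ ranges over $\mathcal R$. For each $p$, add the trivial equation $t_p+t_o=t_o+t_p$. Call it *row-marked* if $p\in I_0$, and *column-marked* if $p\in I_1$.

Form a directed graph with a vertex for each variable and each equation. Join each equation to the variable in each of its four positions by two directed paths of length two, one in each direction, through fresh middle vertices. The graph is bipartite. Call the vertices that are not equations *plain*. Each plain vertex has equal in-degree and out-degree.

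Put weights $\mu$ on vertices and edges. The *row constraints* are as follows.

- A plain vertex has the same weight as each outgoing edge.
- An equation vertex $e$ satisfies $\mu_e=\mu_1+\mu_2=\mu_3+\mu_4$ on its four outgoing edges.

The *column constraints* say the same for incoming edges. Common solutions correspond exactly to solutions of the system. On the marked side of equation $p$,
$$
\ell_p:=\mu_e-\mu_2-\mu_3=t_p-t_o .
$$
Let $\mu^*$ be the solution with all variables equal to $1/2$.

**Assembling a matrix.** Let $N$ be the number of vertices, and identify vertices with the standard basis of $\mathbb F_2^N$. At a vertex $s$, the signs $\zeta_{st}$ of its neighbors are independent. We will give each vertex a *row function* of its outgoing signs and a *column function* of its incoming signs.

These functions come from a common matrix $m$ provided that two conditions hold: the two means agree at each vertex, and the linear coefficient of each edge is the same at both of its ends. Each higher coefficient then occupies an entry $m(s,t)$ or $m(t,s)$ in which $t$ is not a vertex.

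Call a sector *forbidden* if it corresponds to $\zeta_1\zeta_2$ or $\zeta_3\zeta_4$ on either side of an equation, or to $\zeta_2\zeta_3$ on a marked side. Such a sector is the sum of the three vertices of a path. Since the graph has no triangles, it corresponds to no other monomial at any vertex. Call all remaining non-vertex sectors *free*.

**Proof of (i).** Let $\mu$ be a solution near $\mu^*$. At an equation put
$$
\varphi_{ij}=\mu_e+\mu_i\zeta_i+\mu_j\zeta_j,\qquad \varphi_i=\mu_e+\mu_i\zeta_i .
$$
Use the functions
$$
\mu_s\prod_t(1+\zeta_{st}),\qquad\frac{\varphi_{12}\varphi_{34}}{\mu_e},\qquad\frac{\varphi_{12}\varphi_{23}\varphi_{34}}{\varphi_2\varphi_3}
$$
on plain, unmarked, and marked sides, respectively.

Averaging out signs shows that their means and linear coefficients are the given weights. The pair marginals are $\varphi_{12}$, $\varphi_{34}$, and, on a marked side, $\varphi_{23}$. So all forbidden coefficients vanish.

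On a plain side the function is positive when all signs are $+$, and zero otherwise. On an equation side it vanishes when $\zeta_1=\zeta_2=-1$ or $\zeta_3=\zeta_4=-1$. It is positive at all other patterns, except that on a marked side it equals $4\ell_p$ at $(+,-,-,+)$.

Let $\Lambda_p$ be the set of labels with that last pattern. Let $B_c$ consist of the positive patterns and all labels in free sectors. Adding large diagonal entries to $m$ in the free sectors makes the function positive there. Taking $\mu$ to be a small perturbation of $\mu^*$ in the required direction, and rescaling, proves (i).

**Proof of (ii).** On a plain side, use linear combinations of the functions $1-\zeta_{st}$. On an equation side, use
$$
(1-\zeta_1)(1-\zeta_2),\qquad(1-\zeta_3)(1-\zeta_4),
$$
together with $(1-\zeta_2)(1-\zeta_3)$ on a marked side. Their higher coefficients lie in forbidden sectors.

Read the mean and the linear coefficients of such a function as a linear form in $\mu$. The forms so obtained are exactly the row constraints, the column constraints, and the $\ell_p$. A choice of row and column functions comes from a common matrix precisely when the total row form equals the total column form.

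Giving every constraint coefficient one is such a choice, because in-degrees equal out-degrees. Add large diagonal entries in the forbidden sectors. This gives a function $\omega_J$ with $\omega_J\ge0$ and $\Gamma\omega_J\ge0$. Let $J_c$ be the support of $\Gamma^c\omega_J$. It is disjoint from $B_c$ and from the sets $\Lambda_p$, $p\in I_c$.

For $(\xi'_0,\xi'_1)$ as in (ii), the form
$$
\sum_{p\in I_0}\xi'_0(p)\ell_p-\sum_{p\in I_1}\xi'_1(p)\ell_p
$$
vanishes on all common solutions of the constraints. It is therefore a linear combination of the constraints, and this gives matching row and column functions. The function $(1-\zeta_2)(1-\zeta_3)$ equals $4$ on $\Lambda_p$ and is otherwise supported on $J_c$. Dividing by four and adding a large multiple of $\omega_J$ proves (ii). ∎

## Appendix C: Circuits

A *circuit* consists of wires arranged in four layers, indexed by $\mathbb Z_4$, and of rules. A rule has one wire as its conclusion and a nonempty set of wires in the preceding layer as its premises. Every wire is the conclusion of some rule.

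Give each wire $\gamma$ one index of its own, and two further indices for each rule $r$ of which it is a premise. Let $e_{r,\gamma}$ equal $+1$ and $-1$ on those two indices. Let $1_\gamma$ be the indicator of all indices of $\gamma$. Indices of even layers form $I_0$, and those of odd layers form $I_1$.

Let $\mathcal R$ be spanned by one vector for each rule $r$. If the conclusion is $\delta$, this vector has $\sum_\gamma e_{r,\gamma}$ on the side of the premises and $1_\delta$ on the other side.

Apply Lemma 2. We regard $e_{r,\gamma}$ and $1_\gamma$ as functions on labels, and write $\Lambda_\gamma$ for the set of labels of $\gamma$. Part (i) gives a function $\omega_r$ for each rule.

Now choose a premise $\alpha(r)$ for each rule $r$ with a given conclusion $\beta$. Consider the vector with parts
$$
\frac12\sum_re_{r,\alpha(r)}\qquad\text{and}\qquad\frac{1_\beta}{\#\{\text{indices of }\beta\}} .
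$$
It satisfies the hypothesis of part (ii). Indeed, both pairings equal one for a rule with conclusion $\beta$, and both vanish for every other rule. We obtain a function $\eta_\alpha$. In what follows, $\omega_r$ and $\eta_\alpha$ are taken on the side of the premises, so that $\Gamma$ carries them to the side of the conclusion.

A *gadget* is an operator system on a tensor product of $k\ge0$ input slots, at most one output slot, and a further space $H$. Each slot is a copy of $\mathbb C^{2^N}$.

The *background* of parity $c$ is the set of label tuples that have an input label in $J_c$ or an output label in $B_c$. We use the same word for the span of those Pauli matrices, tensored with all operators on $H$.

Lemma 2, applied to the zero vector, gives a function $\omega_{\rm bg}\geq0$ whose support is the even background and whose partial transpose is nonnegative with support the odd background. It is a sum of products in which all slots but one carry the constant function. Thus each background implies the other under $\Rightarrow$. Every gadget below contains the even background.

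Let $S_0$ be a gadget, and let $S_{t+1}$ be the largest space with $S_t\Rightarrow S_{t+1}$. Take $f,g\in H$ and wires $\alpha_1,\dots,\alpha_k,\gamma$ in layer $t\bmod4$. We say that $[f,g]$ *holds at* $(\alpha_1,\dots,\alpha_k;\gamma)$ at time $t$ if $S_t$ contains every Pauli tensor with labels in these wires, tensored with
$$
f\otimes\bar g\quad(t\text{ even}),\qquad f\otimes g\quad(t\text{ odd}).
$$
At even times this factor is the operator $fg^\dagger$. The symbol $[f,g]$ is additive in each argument. We write $[\mathcal F,\mathcal F]$ for the span of the $[f,g]$ with $f,g\in\mathcal F$.

**Lemma 3.** *Let $\beta_1,\dots,\beta_k,\delta$ be wires in layer $t+1$. Suppose that for every choice of rules $r_j$ concluding $\beta_j$, there is a rule $r$ concluding $\delta$ with the following property: for each premise $\gamma$ of $r$, there are premises $\alpha_j$ of $r_j$ such that $[f,g]$ holds at $(\alpha_1,\dots,\alpha_k;\gamma)$ at time $t$.*

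*Then $[f,g]$ holds at $(\beta_1,\dots,\beta_k;\delta)$ at time $t+1$. The witness has the form $L\otimes(\text{a product projection})$, and $\Gamma L$ is supported on this tuple of wires and the background. If there is no output slot, omit $r$, $\gamma$, and $\delta$.*

*Proof.* Using the choices in the hypothesis, put
$$
L_0=\sum_{r_1,\dots,r_k}\ \sum_{\gamma}e_{r_1,\alpha_1}\otimes\dots\otimes e_{r_k,\alpha_k}\otimes e_{r,\gamma}.
$$
Call a function *negligible* if it is the sum of a function supported on the current background and a function whose partial transpose is supported on the next background.

Comparing two of the functions $\eta_\alpha$ shows that any product with a factor $e_{r_j,\alpha}-e_{r_j,\alpha'}$ in input slot $j$ is negligible. Likewise, let $r$ and $r'$ both conclude $\delta$. Comparing $\omega_r$ with $\omega_{r'}$ shows that any product with the output factor $\sum_\gamma e_{r,\gamma}-\sum_\gamma e_{r',\gamma}$ is negligible.

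Modulo negligible functions, we may therefore fix one premise for each input rule, and then fix one output rule $r_0$. This gives
$$
L_0\equiv2^k\,\eta_1\otimes\dots\otimes\eta_k\otimes\omega_{r_0},
$$
where $\eta_j$ belongs to the premises fixed for $\beta_j$.

Hence there is a function $L$ that equals $L_0$ off the current background, and such that $\Gamma L$ is a positive multiple of $1_{\beta_1}\otimes\dots\otimes1_{\beta_k}\otimes1_\delta$ off the next background. Adding a large multiple of the background function makes $\Gamma L\ge0$. Tensor $L$ with the projection onto $f\otimes\bar g$ or $f\otimes g$, according to the parity of $t$. ∎

## Appendix D: Construction of $S_M$

### D.1 The machine

We may assume that $M$ has counters $a,b$ and instructions of five kinds: increment $a$; swap the counters; test $a$ for zero and decrement it if it is positive; accept; reject.

Add a register $\pi$, initially $1$, that is multiplied by the new value of $a$ at each increment. Then $\pi\ne0$, and every positive counter value divides $\pi$.

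A configuration $w\in\mathbb Z^m$ consists of $a,b,\pi$ and one indicator coordinate for each instruction. Let $\operatorname{rej}(w)$ be the indicator of the reject instruction. Both halting instructions send the configuration to $0$.

Multiply the update of each instruction by its indicator, and sum. This gives integer polynomial maps $g_0,g_1$ such that the run is
$$
w_{t+1}=g_0(w_t)\ \text{ if }a(w_t)=0,\qquad w_{t+1}=g_1(w_t)\ \text{ otherwise.}
$$

### D.2 Steps and moves

Let $W$ have coordinates $x=(x_0,y,w,u,v,r)$, with $w,u,v,r\in\mathbb C^m$. Set
$$
W_0=\{x:a(w)=0\},\quad W_1=W,\qquad c_0=\pi,\quad c_1=a .
$$
Call a finite set of rational vectors *complete* if the matrices $\lambda\lambda^\dagger$ span all matrices. For $\epsilon\in\{0,1\}$ and $\lambda$ in a complete subset of $\mathbb C^m$, define on $x_0=1$
$$
\theta_{\epsilon,\lambda}(x)=c_\epsilon(w)\,\bigl(\lambda\cdot(g_\epsilon(w)-u)\bigr)\,(1,0,g_\epsilon(w),u,v,r).
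$$
Homogenize this map to a degree $D>\dim W$, to be fixed in Appendix F. Add $y^jx_0^{D-j}$ to its $j$th component, and call the result $\Theta_{\epsilon,\lambda}$. Its components are linearly independent on $W_\epsilon$. So the linear map $\operatorname{Sym}^DW_\epsilon\to W$ given by $x^{\otimes D}\mapsto\Theta_{\epsilon,\lambda}(x)$ is onto.

A *move* consists of a linear map $F$ on $W$ and two homogeneous ideals $\mathfrak k$ and $\mathfrak e$. There are two kinds.

- A **shift** adds $\pm x_0$ to one coordinate of $v$ or $r$. Here $\mathfrak k=(x_0)$ and $\mathfrak e=(y)$.
- The **commit** move overwrites $u$ by $v$. Here $\mathfrak k$ is generated by the components of $w-v$. The ideal $\mathfrak e$ is generated by the homogenized components of
$$
y,\qquad\operatorname{rej}(v),\qquad a(v)\,(g_1(v)-u),\qquad\pi(v)\,(g_0(v)-u)-a(v)\,r. \tag{2}
$$

Fix $k\ge2$ at least as large as the degrees of these generators. The *diagonal* of a map $f(x^1,\dots,x^k)$ is $f(x,\dots,x)$. For each move, let $\mathcal F$ be the space of $k$-linear maps $W^k\to W$ whose diagonal lies in the polynomial module
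$$
\mathcal M=\mathfrak k\cdot Fx+\mathfrak e\cdot W .
$$

### D.3 The circuit

Put $A=W^{\otimes(D-1)}$ and $\mathbb W=W\oplus(W\otimes A)$. Multilinear maps on either summand are extended by zero on the other.

Layer 0 contains three wires $\mathsf x,\mathsf y,\mathsf f$. A *transition* $\tau$ has a source wire, a target wire, two subspaces $G_\tau,D_\tau\subseteq\mathbb W$ with zero intersection, and a linear map $G_\tau\to D_\tau$. Extend this map to a rational idempotent $q_\tau$ on $\mathbb W$ with range $D_\tau$. The transitions are:

| Source → target | $G_\tau$ | Map | $D_\tau$ | Index |
|---|---|---|---|---|
| $\mathsf x\to\mathsf y$ | $W$ | $x\mapsto x\otimes\chi$ | $W\otimes\chi$ | $\chi$ in a complete subset of $A$ |
| $\mathsf y\to\mathsf x$ | $\operatorname{Sym}^DW_\epsilon$ | $x^{\otimes D}\mapsto\Theta_{\epsilon,\lambda}(x)$ | $W$ | $(\epsilon,\lambda)$ |
| $\mathsf y\to\mathsf f$ | $\operatorname{Sym}^DW$ | $x^{\otimes D}\mapsto x_0^{D-1}\operatorname{rej}(w)\,\upsilon$ | $\mathbb C\upsilon$ | $\upsilon$ in a complete subset of $\mathbb W$ avoiding $\operatorname{Sym}^DW$ |

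Each transition has three *constants* $\mathsf G_\tau,\mathsf C_\tau,\mathsf D_\tau$. A constant has one wire in every layer, and each of these is the conclusion of a rule whose only premise is the preceding one. The transition also has wires $\tau_1,\tau_2,\tau_3$ in layers $1,2,3$, with the rules
$$
\{\text{source},\mathsf G_\tau\}\to\tau_1,\qquad
\{\tau_1\}\to\tau_2,\qquad\{\mathsf C_\tau\}\to\tau_2,
$$
$$
\{\tau_2,\mathsf D_\tau\}\to\tau_3,\qquad\{\tau_3\}\to\text{target}.
$$
Apply Appendix C to this circuit. Translate the labels so that the label of the identity lies in $\Lambda_{\mathsf f}$.

### D.4 The gadgets

A *token* has one output slot and $H=\mathbb W$. A *converter* has $k$ input slots, one output slot, and $H=\mathbb W^{\otimes k}\otimes\mathbb W$. The *lock* has one input slot and $H=\mathbb W\otimes\mathbb C^2$. Using the standard basis, we regard vectors of $H$ as multilinear maps from the inputs to the last factor.

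The following pairs $[f,g]$ are called *trivial*. The wires in the slots not mentioned are arbitrary.

- **(T1)** Input $j$ carries $\mathsf G_\tau$, and $f$ or $g$ vanishes on $G_\tau$ in argument $j$. The same applies with $\mathsf D_\tau$ and $D_\tau$. Or input $j$ carries $\mathsf C_\tau$, and both $f$ and $g$ vanish on $\ker q_\tau$ in argument $j$.
- **(T2)** The output carries $\mathsf G_\tau$, and both $f$ and $g$ take values in $G_\tau$. The same applies with $\mathsf D_\tau$ and $D_\tau$. Or the output carries $\mathsf C_\tau$, and $f$ or $g$ takes values in $\ker q_\tau$.

Each gadget is spanned by the even background, the trivial pairs in layer 0, and the following terms.

- **Token $T_x$:** $[x,x]$ at $\mathsf x$, and all operators at $\mathsf f$.
- **Converter for a move:** $[\mathcal F,\mathcal F]$ at $(\mathsf x,\dots,\mathsf x;\mathsf x)$, and all operators at $(\mathsf f,\dots,\mathsf f;\mathsf f)$.
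- **Lock:** all operators at $\mathsf x$ and at $\mathsf y$, and $\operatorname{End}(\mathbb W)\otimes I_2$ at $\mathsf f$.

These spaces contain the identity and are closed under adjoints. They are rational when $x$ is rational.

Let $S_M$ be the tensor product of the token with $x=(1,0,w_0,0,0,0)$, one converter for each move, and the lock.

## Appendix E: Proof of Proposition 2(a)

Compress $k$ tokens, together with the input spaces of a converter, onto the standard maximally entangled vector. Distinct Pauli labels pair to zero. On the remaining factors, the element $[f,g]$ sends $X_1\otimes\dots\otimes X_k$ to a multiple of $f(X_1\otimes\dots\otimes X_k)g^\dagger$.

Let the tokens be $T_x$, where $\mathfrak e$ vanishes at $x$. The terms of the converter contribute as follows.

- Background terms give zero or the background of a token.
- Terms (T1) give zero, and terms (T2) give terms (T2) of a token.
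- Terms at $\mathsf f$ give terms at $\mathsf f$.
- For $f\in\mathcal F$, the vector $f(x,\dots,x)$ is a multiple of $Fx$. It is zero if $\mathfrak k$ also vanishes at $x$.

The compressed system is therefore contained in $T_{Fx}$. It is contained in $T_0$ if $\mathfrak k$ vanishes at $x$.

Suppose $M$ accepts, with run $w_0,\dots,w_T=0$. Initially $u=w_T$. For $t=T-1,\dots,0$, use shifts to set $v=w_t$ and
$$
r=\begin{cases}\pi(v)\,(g_0(v)-u)/a(v),&a(v)\ne0,\\0,&a(v)=0.\end{cases}
$$
This vector is integral because $a(v)$ divides $\pi(v)$ when it is nonzero. Since $u=w_{t+1}$, all the expressions (2) vanish. Now commit, which sets $u=w_t$.

At the last commit we have $v=w_0=w$, so the result is contained in $T_0$. There are finitely many moves, and each uses $k$ copies of the preceding token. So finitely many copies of $S_M$ suffice.

Finally, compress $T_0$ and the input space of the lock in the same way. Only the terms at $\mathsf f$ survive, and they give $\mathbb CI_2$. Compress all unused factors onto basis vectors. ∎

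## Appendix F: Proof of Proposition 2(b)

Suppose $M$ reaches the reject instruction at step $T$. We show that every factor of $S_M$ has depth $8T+8$.

By Lemma 3, trivial pairs hold at all times. The same lemma carries (T1) from $\mathsf G_\tau$ to $\tau_1$ and from $\mathsf D_\tau$ to $\tau_3$, and it carries (T2) from $\mathsf C_\tau$ to $\tau_2$. We call these pairs trivial as well.

### F.1 One transition

**Lemma 4.** *Consider a token ($k=0$) or a converter, a target wire, and $f',g'\in H$. Let $t$ be a multiple of four. Suppose that for every $k$-tuple $\tau^1,\dots,\tau^k$ of transitions into the target there are a transition $\tau$ into the target and $f,g\in H$ such that:*

1. *$f'$ and $g'$ take values in $D_\tau$;*
2. *$[f,g]$ holds at time $t$ with the source wire in every slot;*
3. *on $\bigotimes_jG_{\tau^j}$, the map $f$ takes values in $G_\tau$ and $q_\tau f=f'\circ\bigotimes_jq_{\tau^j}$, and likewise for $g$ and $g'$.*

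*Then $[f',g']$ holds at time $t+4$ with the target wire in every slot.*

*Proof.* Fix a tuple and put $\mathbf q=\bigotimes_jq_{\tau^j}$. We apply Lemma 3 four times.

*First step.* Each of $f$ and $g$ is the sum of a $G_\tau$-valued map and maps that vanish on some $G_{\tau^j}$ in argument $j$. So $[f,g]$ is a sum of trivial pairs at $(\mathsf G_{\tau^1},\dots,\mathsf G_{\tau^k};\mathsf G_\tau)$. Together with hypothesis 2, this gives $[f,g]$ at $(\tau^1_1,\dots,\tau^k_1;\tau_1)$.

There, trivial pairs let us alter $f$ and $g$ by any maps that vanish on $\bigotimes_jG_{\tau^j}$. Replace $f$ by $f+f'\mathbf q-q_\tau f$, and do the same for $g$. Now $q_\tau f=f'\mathbf q$ and $q_\tau g=g'\mathbf q$ everywhere.

*Second step.* If all input rules have the premises $\tau^j_1$, choose the output rule with premise $\tau_1$. If some input rule has the premise $\mathsf C_{\tau^j}$, choose the output rule with premise $\mathsf C_\tau$. In the latter case $[q_\tau f,q_\tau g]$ is of type (T1), and the rest of $[f,g]$ is a sum of pairs of type (T2).

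So $[f,g]$ holds at $(\tau^1_2,\dots,\tau^k_2;\tau_2)$. Subtracting pairs of type (T2) leaves $[f'\mathbf q,g'\mathbf q]$.

*Third step.* The last pair is trivial when the output carries $\mathsf D_\tau$. It therefore holds at $(\tau^1_3,\dots,\tau^k_3;\tau_3)$. Since $f'\mathbf q=f'$ on $\bigotimes_jD_{\tau^j}$, and likewise for $g'$, trivial pairs convert it into $[f',g']$.

*Fourth step.* We now have $[f',g']$ for every tuple of input rules, so it holds at the target. ∎

Suppose that this lemma yields pairs spanning all operators at $\mathsf f$ at time $8T+8$. Add the witnesses of their fourth steps. By Lemma 3, the partial transpose of the sum has a support that contains $I$ and lies in the span of the background and the terms at $\mathsf f$. This span belongs to the original gadget, which therefore has depth $8T+8$.

### F.2 The token and the lock

Put $x^{(t)}=(1,0,w_t,0,0,0)$, and suppose $[x^{(t)},x^{(t)}]$ holds at $\mathsf x$ at time $8t$. Lemma 4 gives $[x^{(t)}\otimes\chi,\,x^{(t)}\otimes\chi]$ at $\mathsf y$ for every listed $\chi$. By completeness, these span a space containing $[(x^{(t)})^{\otimes D},(x^{(t)})^{\otimes D}]$.

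For $t<T$, take $\epsilon=0$ if $a(w_t)=0$ and $\epsilon=1$ otherwise, and choose $\lambda$ with $\lambda\cdot w_{t+1}\ne0$. Then $\Theta_{\epsilon,\lambda}(x^{(t)})$ is a nonzero multiple of $x^{(t+1)}$, so the induction continues. For $t=T$, the transitions into $\mathsf f$ give every $[\upsilon,\upsilon]$. The token thus has depth $8T+8$.

For the lock, suppose that all pairs hold at the source of $\tau$. Then all pairs hold at $\tau_1$. Those in which both maps factor through $q_\tau$ hold at $\tau_2$, and then at $\tau_3$. Together with the trivial pairs at $\tau_3$, they span everything. By induction, all pairs hold at every $\tau_3$ at all times congruent to $3$ modulo $4$.

For the final witness, take the function $L$ of Lemma 3 for the wire $\mathsf f$. Tensor it with the identity on $\mathbb W\otimes\mathbb W$ and the swap on the two qubit factors. The partial transpose is positive semidefinite, its support contains $I$, and that support lies in the lock. So the lock has depth $8T+8$.

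### F.3 The converters

Fix a move and assume that $[\mathcal F,\mathcal F]$ holds with $\mathsf x$ in every slot at time $8t$. We show that it holds there again at time $8t+8$, and that all operators then hold at $\mathsf f$. This will finish the proof.

**From $\mathsf x$ to $\mathsf y$.** Let $\mathcal H=\mathcal F\otimes\operatorname{Hom}(A^{\otimes k},A)$. Take $f,g\in\mathcal F$, linear forms $\phi,\phi'$ on $A^{\otimes k}$, and a listed $\chi$. Lemma 4 applies to $[f\otimes\phi\chi,\,g\otimes\phi'\chi]$, because each tuple of transitions only multiplies $f$ and $g$ by scalars. By completeness, these pairs span $[\mathcal H,\mathcal H]$.

Evaluated on $(x^1)^{\otimes D},\dots,(x^k)^{\otimes D}$, an element of $\mathcal H$ is a polynomial map that is homogeneous of degree $D$ in each $x^j$. We use the following converse.

$(\ast)$ *Every such polynomial map $h$ whose diagonal lies in $\mathcal M\otimes A$ comes from an element of $\mathcal H$.*

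Indeed, $\mathcal M$ is generated in degree at most $k$, so some element of $\mathcal H$ has the same diagonal as $h$. The difference is a combination of differences of monomials that have equal diagonals. Two such monomials are connected by exchanges of variables between slots. So the difference lies in the ideal generated by the minors $x^i_\mu x^j_\nu-x^i_\nu x^j_\mu$. Each of its terms factors as a $k$-linear form with zero diagonal times a polynomial of degree $D-1$ in each slot. Such terms come from $\mathcal H$.

**From $\mathsf y$ to $\mathsf f$.** Let $f'=\phi\upsilon$, where $\phi$ is any $k$-linear form. For any tuple of transitions, $f'\mathbf q$ restricts to a scalar multiple of
$$
\prod_{j=1}^k(x_0^j)^{D-1}\operatorname{rej}(w^j)\;\upsilon .
$$
This is the image under $q_\tau$ of
$$
h=\prod_{j=2}^k(x_0^j)^{D-1}\operatorname{rej}(w^j)\;(Fx^1)^{\otimes D}.
$$
The diagonal of the scalar factor lies in $\mathfrak k+\mathfrak e$. For a shift it is divisible by $x_0$. For the commit move, $\operatorname{rej}(w)=\operatorname{rej}(w-v)+\operatorname{rej}(v)$.

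Thus $(\ast)$ and Lemma 4 give every $[\phi\upsilon,\phi'\upsilon]$ at $\mathsf f$. These pairs span all operators.

**From $\mathsf y$ to $\mathsf x$.** For a shift, put $\mathcal F_\lambda=\mathcal F$. For the commit move, let $\mathcal F_\lambda$ consist of the $k$-linear maps whose diagonal, modulo $\mathfrak eW$, is a polynomial multiple of $(\l�\cdot(w-v))\,Fx$, where the vector multiplying $w-v$ is $\lambda$. Completeness gives $[\mathcal F,\mathcal F]=\sum_\lambda[\mathcal F_\lambda,\mathcal F_\lambda]$.

Fix $f'\in\mathcal F_\lambda$ and a tuple of transitions $(\epsilon_j,\lambda_j)$. As the output transition take $(\epsilon_1,\lambda^*)$, where $\lambda^*=\lambda_1$ for a shift and $\lambda^*=\lambda$ for the commit move. This choice does not depend on $f'$. Put
$$
\Psi=f'\bigl(\Theta_{\epsilon_1,\lambda_1}(x^1),\dots,\Theta_{\epsilon_k,\lambda_k}(x^k)\bigr).
$$
Let $\mathfrak a=(a(w))$ if some $\epsilon_j=0$, and $\mathfrak a=0$ otherwise. We claim that
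$$
\Psi(x,\dots,x)\equiv c(x)\,\Theta_{\epsilon_1,\lambda^*}(Fx)\pmod{(\mathfrak e+\mathfrak a)W} \tag{3}
$$
for some homogeneous $c\in\mathfrak k$ of degree $(k-1)D$.

First set $x_0=1$ and $y=0$. If the $\epsilon_j$ are not all equal, the left side is divisible by $c_1(w)=a(w)\in\mathfrak a$, and $c=0$ works. Otherwise write $\epsilon$ for their common value, and put
$$
x'=(1,0,g_\epsilon(w),u,v,r),\qquad\kappa_j=c_\epsilon(w)\,\lambda_j\cdot(g_\epsilon(w)-u).
$$
The left side of (3) is $\kappa_1\cdots\kappa_k\,f'(x',\dots,x')$. The generators of $\mathfrak e$ do not involve $w$, so they take the same values at $x$ and at $x'$.

For a shift, $f'(x',\dots,x')\equiv p\,Fx'$ for some polynomial $p$, and $\theta_{\epsilon,\lambda_1}(Fx)=\kappa_1Fx'$. So $c=p\,\kappa_2\cdots\kappa_k$ works.

For the commit move,
$$
f'(x',\dots,x')\equiv p\,\bigl(\lambda\cdot(g_\epsilon(w)-v)\bigr)Fx',\qquad
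\theta_{\epsilon,\lambda}(Fx)=c_\epsilon(w)\bigl(\lambda\cdot(g_\epsilon(w)-v)\bigr)Fx' .
$$
So the congruence holds with
$$
c=p\,\bigl(\lambda_1\cdot(g_\epsilon(w)-u)\bigr)\,\kappa_2\cdots\kappa_k .
$$
Modulo $\mathfrak k$ we may replace $w$ by $v$, and then (2) shows that $\kappa_2\in\mathfrak k+\mathfrak e+\mathfrak a$. Hence $c$ can be replaced by an element of $\mathfrak k$.

Letting $f'$ range over bases gives finitely many computable polynomial identities, none of which depends on $D$. Fix $D$ larger than $\dim W$ and larger than every degree occurring in them. Homogenizing proves (3). The terms added in the definition of $\Theta$ do not matter, because $y\in\mathfrak e$.

Now lift $c$ to a polynomial $\tilde c(x^2,\dots,x^k)$ of degree $D$ in each slot. Multiples of $a(w)$ lift to multiples of $a(w^j)$ in a slot with $\epsilon_j=0$, and these vanish on $W_{\epsilon_j}$. So (3) gives, on $\prod_jW_{\epsilon_j}$,
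$$
\Psi=\tilde c\,\Theta_{\epsilon_1,\lambda^*}(Fx^1)+\Psi_1 ,
$$
where the diagonal of $\Psi_1$ lies in $\mathfrak eW$.

Let $q^+:W\to\operatorname{Sym}^DW_{\epsilon_1}$ be a right inverse of the output transition, and put
$$
h=\tilde c\,(Fx^1)^{\otimes D}+q^+\Psi_1 .
$$
Its diagonal lies in $\mathcal M\otimes A$, so $h$ comes from $\mathcal H$ by $(\ast)$. Because $F$ preserves $W_{\epsilon_1}$, on $\prod_jW_{\epsilon_j}$ the map $h$ takes values in $\operatorname{Sym}^DW_{\epsilon_1}$ and is sent to $\Psi$ by the output transition.

The same construction applies to any $g'\in\mathcal F_\lambda$, with the same output transition. Lemma 4 gives $[\mathcal F_\lambda,\mathcal F_\lambda]$ at $\mathsf x$ for every $\lambda$, which closes the induction.

Every factor of $S_M$ thus has depth $8T+8$, and so does $S_M$. ∎
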